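\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the deep optimal stopping theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note we simplify the proof of the main theorem of Becker, Cheridito and Jentzen's \emph{Deep optimal stopping}. The theorem says that a Markovian stopping rule can be extended backward by one 0-1 decision without increasing its distance from optimality. We derive it, under the original assumptions, from one pathwise identity and one conditional expectation. No optimal stopping theory is used. We also give a short proof that the decisions can be approximated with neural networks.
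\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the maximization of $\E\, g(\tau,X_\tau)$ over the stopping times $\tau$ of a Markov process $(X_n)_{n=0}^N$. A stopping rule for this problem can be built backward in time, by choosing the decision at time $n$ after all later ones have been fixed. In practice the later decisions are not optimal. So one needs to know how their error is passed on.

The exact solution of the problem by means of the Snell envelope is classical; see, e.g., \cite{PS}. For rules obtained from estimated continuation values, see \cite{LS, Be}, and for rules that compare the current reward with the value of a given policy, see \cite{KS}. A backward search over decisions was studied for general control problems in \cite{BKNS}. For optimal stopping it was carried out with neural networks by Becker, Cheridito and Jentzen \cite{BCJ}; see \cite{BBHPS, AZ} for versions with randomized decisions and trees. Their method rests on Theorem 1 of \cite{BCJ}, according to which a suitable decision at time $n$ leaves an error no larger than the one at time $n+1$. We know of two proofs. The one in \cite{BCJ} is an exchange argument, which localizes the error to an event and then passes through a hybrid stopping time. The other one first solves the problem by dynamic programming; compare Proposition 4.5 of \cite{BBHPS}, which is formulated in terms of the optimal decisions and continuation values.

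In this note we read the theorem as a bound on the value of one additional stopping date. If a stopping time is forbidden to stop at $n$ and follows the given later rule instead, it loses a certain amount in expectation. The optimal value cannot drop by more than the largest such loss, and the largest loss is that of the extended rule. This is the whole proof. The new decision and the modified stopping time both appear in \cite{BCJ}, so our argument is a simplification of theirs and not independent of it. The difference is that we compare each stopping time only with its own modification, which makes the localization and the hybrid stopping time unnecessary.

Section \ref{sec:rules} contains the setup, the proof of the theorem and a short derivation of the two network approximation results of \cite{BCJ}. In Section \ref{sec:comp} we compare the proof with the earlier ones.

\section{Building stopping rules backward in time}
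\label{sec:rules}

Fix positive integers $N$ and $d$, a Markov process $X=(X_n)_{n=0}^N$ with values in $\R^d$ and a measurable function $g \colon \{0,\dots,N\}\times\R^d\to\R$ such that $\E\,|g(n,X_n)|<\infty$ for all $n$. Set $\cF_n=\sigma(X_0,\dots,X_n)$, and let $\cT_n$ consist of the stopping times of this filtration with values in $\{n,\dots,N\}$. We write
\[
G_\tau=g(\tau,X_\tau) \quad \mbox{and} \quad V_n=\sup_{\tau\in\cT_n}\E\, G_\tau .
\]
Since $|G_\tau|\le\sum_{m=0}^N|G_m|$, all $G_\tau$ are integrable and all $V_n$ are finite. The Markov property is used in its standard form (see, e.g., \cite{Ka}): if an integrable random variable $Z$ is a measurable function of $X_n,\dots,X_N$, then
\begin{equation} \label{markov}
\E[Z\mid\cF_n]=a(X_n) \quad \mbox{almost surely for some measurable } a\colon\R^d\to\R .
\end{equation}

\subsection{Adding one stopping decision}

By a decision we mean a measurable function from $\R^d$ to $\{0,1\}$. Decisions $f_n,\dots,f_N$ with $f_N\equiv1$ generate the stopping time\footnote{In \cite{BCJ} the same stopping time is written as $\sum_{m=n}^N m f_m(X_m)\prod_{j=n}^{m-1}(1-f_j(X_j))$.}
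\begin{equation} \label{taun}
\tau_n=\min\{m\ge n : f_m(X_m)=1\}\in\cT_n .
\end{equation}
The following is Theorem 1 of \cite{BCJ}.

\begin{theorem} \label{thm:main}
Let $0\le n\le N-1$, and let $\tau_{n+1}$ be generated by decisions $f_{n+1},\dots,f_N$ with $f_N\equiv1$. Then a decision $f_n$ can be chosen so that the stopping time \eqref{taun} satisfies
\begin{equation} \label{main}
\E\, G_{\tau_n}\ge V_n-\left(V_{n+1}-\E\, G_{\tau_{n+1}}\right).
\end{equation}
\end{theorem}

\begin{proof}
The difference $Z=G_n-G_{\tau_{n+1}}$ is a measurable function of $X_n,\dots,X_N$. Take $a$ from \eqref{markov} and set $f_n=1_{\{a\ge0\}}$.

For $\tau\in\cT_n$, let $\tau'$ be equal to $\tau_{n+1}$ on $\{\tau=n\}$ and to $\tau$ elsewhere. Then\footnote{One has $\tau'>n$, and $\{\tau'=m\}=\{\tau=m\}\cup\{\tau=n,\,\tau_{n+1}=m\}\in\cF_m$ for $m>n$.} $\tau'\in\cT_{n+1}$ and $G_\tau-G_{\tau'}=Z\,1_{\{\tau=n\}}$. Since $\{\tau=n\}\in\cF_n$, this gives
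\begin{equation} \label{chain}
\E\, G_\tau-V_{n+1}
\le \E[G_\tau-G_{\tau'}]
= \E\big[a(X_n)1_{\{\tau=n\}}\big]
\le \E[a(X_n)f_n(X_n)]
= \E[G_{\tau_n}-G_{\tau_{n+1}}],
\end{equation}
where the second equality is the first one for $\tau=\tau_n$, in which case $\tau'=\tau_{n+1}$. Taking the supremum over $\tau$ yields \eqref{main}.
\end{proof}

\begin{remark} \label{rem:opt}
Starting from $\tau^*_N\equiv N$ and applying the theorem $N$ times, one obtains decisions $f^*_0,\dots,f^*_N$ whose stopping times $\tau^*_n$ attain $V_n$ for every $n$. So, as in \cite{BCJ}, the existence of an optimal Markovian rule comes out as a consequence.
\end{remark}

\begin{remark}
The same identity shows that the single decision $f^*_n$ works for every $\tau_{n+1}\in\cT_{n+1}$, whether or not it is generated by decisions. Indeed, for $\tau=\tau^*_n$ it gives
\[
V_n-V_{n+1}\le\E[G_\tau-G_{\tau'}]=\E\big[(G_n-G_{\tau_{n+1}})f^*_n(X_n)\big].
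\]
This is \eqref{main} for the stopping time that equals $n$ if $f^*_n(X_n)=1$ and $\tau_{n+1}$ otherwise. For Markovian rules and nonnegative rewards, this property of $f^*_n$ can also be read off from Proposition 4.5 of \cite{BBHPS}.
\end{remark}

\subsection{Approximating decisions with neural networks}

The function $a$ is known in reinforcement learning as an advantage function, and the training objective is expressed through the difference $Z$ in \cite{BBHPS, AZ}. Working with $a$ also shortens the approximation step of \cite{BCJ}. There, a stopping region is replaced first by a compact set, then by a superlevel set of a continuous function and finally, using \cite{LLPS}, by a superlevel set of a network. Here one approximation of $a$ in $L^1$ is enough.

For $I\ge2$, let $\cN_I$ be the set of all functions
\[
u=L_I\circ\varphi\circ L_{I-1}\circ\dots\circ\varphi\circ L_1\colon\R^d\to\R,
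\]
where $L_1,\dots,L_I$ are affine maps, the hidden layers have arbitrary widths, and $\varphi$ takes the positive part of each component. Since $\varphi\circ\varphi=\varphi$, one has $\cN_2\subseteq\cN_I$.

Let $\rho(t)=t^+-(t-1)^+$. By the universal approximation theorem of \cite{Ho}, the linear span of the functions $x\mapsto\rho(v^Tx+c)$, $v\in\R^d$, $c\in\R$, is dense in $L^1(\mu)$ for every finite Borel measure $\mu$ on $\R^d$.\footnote{For this $\rho$, the duality argument of \cite{Cy, Ho} is brief. Suppose $w\in L^\infty(\mu)$ annihilates the span. Replacing $(v,c)$ by $(kv,kc)$ and letting $k\to\infty$ shows that the signed measure $w\,d\mu$ gives mass zero to every set $\{x : v^Tx+c>0\}$. So all its one-dimensional projections vanish, and with them its Fourier transform. Hence $w=0$ $\mu$-almost everywhere, and density follows from the Hahn--Banach theorem.} This span consists of bounded functions in $\cN_2$. The next two results are Proposition 4 and Corollary 5 of \cite{BCJ}.

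\begin{proposition} \label{prop:net}
Let $0\le n\le N-1$ and $\tau_{n+1}\in\cT_{n+1}$. For a decision $f$, set
\[
R(f)=\E\big[G_nf(X_n)+G_{\tau_{n+1}}(1-f(X_n))\big].
\]
Given $I\ge2$ and $\varepsilon>0$, there is a $u\in\cN_I$ such that $R(1_{\{u\ge0\}})\ge R(f)-\varepsilon$ for all decisions $f$.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $X_n$, and write $\E[G_n-G_{\tau_{n+1}}\mid X_n]=a(X_n)$ with $a\in L^1(\mu)$. Choose $u\in\cN_I$ with $\int|a-u|\,d\mu\le\varepsilon$. Every decision $f$ satisfies $u\cdot(f-1_{\{u\ge0\}})\le0$. Therefore,\footnote{This is the usual estimate for plug-in classifiers; see, e.g., Chapter 2 of \cite{DGL}.}
\[
R(f)-R(1_{\{u\ge0\}})=\int a\cdot(f-1_{\{u\ge0\}})\,d\mu
\le\int(a-u)(f-1_{\{u\ge0\}})\,d\mu\le\varepsilon . \qedhere
\]
\end{proof}

\begin{corollary}
Given $I\ge2$ and $\varepsilon>0$, there are networks $u_0,\dots,u_{N-1}\in\cN_I$ with common layer widths such that the decisions $f_n=1_{\{u_n\ge0\}}$, $n<N$, and $f_N\equiv1$ generate a stopping time $\tau_0$ with $\E\, G_{\tau_0}\ge V_0-\varepsilon$.
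\end{corollary}

\begin{proof}
Choose $u_{N-1},\dots,u_0$ successively from Proposition \ref{prop:net}, with $\varepsilon/N$ in place of $\varepsilon$, and set $e_n=V_n-\E\, G_{\tau_n}$. At step $n$, Theorem \ref{thm:main} provides a decision $f$ with $R(f)\ge V_n-e_{n+1}$. As $\E\, G_{\tau_n}=R(f_n)$, it follows that $e_n\le e_{n+1}+\varepsilon/N$. Since $e_N=0$, one obtains $e_0\le\varepsilon$. The widths can be made to agree by adding nodes with zero weights.
\end{proof}

\section{Comparison with the earlier proofs}
\label{sec:comp}

In this section we describe what the two earlier proofs of Theorem \ref{thm:main} require beyond the Markov property \eqref{markov}, which all three have in common.

\subsection{The original argument}

The proof in \cite{BCJ} introduces the error $\varepsilon=V_{n+1}-\E\, G_{\tau_{n+1}}$ and has three stages. First, $\tau'$ is used to derive the localized estimate
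\[
\E\big[G_{\tau_{n+1}}1_{\{\tau>n\}}\big]\ge\E\big[G_\tau1_{\{\tau>n\}}\big]-\varepsilon .
\]
Then the reward of $\tau_n$ is compared with that of the hybrid stopping time $n1_{\{\tau=n\}}+\tau_{n+1}1_{\{\tau>n\}}$. Finally, the localized estimate is used to compare the hybrid with $\tau$. In the difference $G_\tau-G_{\tau'}$, the rewards on $\{\tau>n\}$ cancel path by path, and nothing has to be proved about them. What remains in \eqref{chain} is the definition of $V_{n+1}$, the sign of $a$ and one identity used twice.

\subsection{Dynamic programming}

Define $H_N=G_N$ and, recursively, $C_m=\E[H_{m+1}\mid\cF_m]$ and $H_m=\max\{G_m,C_m\}$. Suppose it has been shown that $V_m=\E\, H_m$ and $H_m\ge\E[G_\tau\mid\cF_m]$ for all $m$ and $\tau\in\cT_m$. Then, with $a$ and $f_n$ as in the proof of Theorem \ref{thm:main},
\[
V_n-V_{n+1}=\E\big[(G_n-C_n)^+\big]\le\E\big[a(X_n)^+\big]=\E[G_{\tau_n}-G_{\tau_{n+1}}].
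\]
This last step is about as long as \eqref{chain}. But the two facts it relies on amount to the solution of the optimal stopping problem, whose usual proof is a backward induction over all later dates together with the construction of optimal stopping times. The proof of Theorem \ref{thm:main} given above conditions only at time $n$ and needs neither.

\end{document}
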